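# The complexity of pricing in Coulomb multi-marginal optimal transport: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friesecke, Schulz and Vögler proved that finding the best new column in multi-marginal optimal transport is NP-complete when the pair potential is part of the input. We determine the complexity of this pricing problem, and of the transport problem itself, for the fixed Coulomb potential in every dimension $d\ge2$. For $N$ electrons on a grid of polynomial size, we solve both problems to inverse polynomial accuracy in time $\exp(N^{1-1/d}\log^{O(1)}N)$. Under the Exponential Time Hypothesis this is optimal up to the logarithmic factors, even on the full cubic grid with any fixed ratio $N/\ell\in(0,1)\cap\mathbb Q$ of electrons to gridpoints. When coordinates and accuracy may have polynomially many digits, we show under the same hypothesis that enumerating all columns is optimal for pricing up to a constant in the exponent, already in the plane.

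## 1 Introduction

Discretized multi-marginal optimal transport (MMOT) is a linear program of exponential size. For $N$ electrons on $\ell$ gridpoints it has one unknown, or column, for every placement of the electrons. Column generation keeps only a few columns and looks for better ones by solving the *pricing problem*, which asks for the ground state of $N$ classical particles in an external potential.

In [FSV21], Friesecke, Schulz and Vögler introduced a genetic pricing method. In one-dimensional tests its cost appeared to grow polynomially in the thermodynamic limit, where $N,\ell\to\infty$ with $N/\ell$ fixed. They also proved that pricing is NP-complete [FSV21, Theorem 6.2]. Their proof builds the pair potential from the adjacency matrix of a graph, so it does not apply to the Coulomb interaction. In [AB21], Altschuler and Boix-Adserà proved hardness of MMOT for several repulsive costs, including the Coulomb–Buckingham cost, and conjectured it for the Coulomb cost.

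Pricing with zero potential has recently been studied as Riesz energy subset selection. Emmerich showed that it is polynomial on the line [Em26a] and NP-complete in the plane for the interaction $|x|^{-2}$ [Em26b]. The result closest to ours is due to Navarro and Emmerich [NE26], who extended planar NP-hardness to $|x|^{-1}$. These reductions control the long-range tails by polynomially large separations. They yield neither sharp time bounds nor instances on a full grid. In [EA26], Emmerich and Atta gave an approximation scheme whose running time is exponential in $N$. They left open, for $|x|^{-2}$, whether exact planar selection is fixed-parameter tractable in $N$.

We show that, under the Exponential Time Hypothesis (ETH), the worst-case time for Coulomb pricing and for Coulomb MMOT in the thermodynamic limit is

$$\exp\big(N^{1-1/d+o(1)}\big)\qquad(d\ge2).$$

This holds at every additive accuracy between $\exp(-N^{o(1)})$ and $N^{1-1/d}/\log^qN$, where $q$ is a constant. The upper bound (Theorem 3.3) is unconditional, and the lower bound (Theorem 4.3) includes unconditional NP-hardness. At unrestricted precision, planar pricing requires time $2^{\Omega(\ell)}$, and a polynomial of degree $\Omega(N)$ for fixed $N$ (Theorem 5.1). This sharpens the theorem of [NE26] and, under ETH, answers the question of [EA26].

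The exponent $1-1/d$ is familiar from geometric problems with local constraints [SW98, MS14, BBK+20]. Here every particle interacts with every other through a non-summable kernel. Three ideas deal with this.

- The algorithm combines geometric separators [SW98, HP11] with the expansions of the fast multipole method [GR87]. It keeps one partial configuration for each list of integer multipole moments.
- The reduction stores bits in chains of alternately occupied sites, which are rigid by the convexity principle of [Hu78, PU78]. Chains with very different spacings can cross without disturbing each other.
- After an Ewald splitting, the long-range part of the kernel is positive semidefinite, so it has to be estimated for only one configuration. There we cancel it by interleaving copies of the construction with Prouhet–Thue–Morse signs. Cancellation of low multipoles, within four-site gadgets, also underlies [Em26b, NE26].

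Section 2 fixes the setting. The algorithm is given in section 3, and the lower bounds in sections 4 and 5.

## 2 Coulomb MMOT, pricing, accuracy

**Columns.** Fix $d\ge2$ and a rational $\eta\in[0,\frac14]$, and let

$$w(x)=(\eta^2+|x|^2)^{-1/2}.$$

The value $\eta=0$ gives the Coulomb interaction, and $\eta=0.1$ gives the regularization used in [FSV21]. Let $X\subseteq\{0,\dots,L-1\}^d$ have $\ell$ sites. A *column* is a configuration $x_1,\dots,x_N\in X$, identified with its occupation vector $m\in\mathbb N_0^X$. Its cost is

$$c(m)=\sum_{i<j}w(x_i-x_j).$$

For $\eta=0$, configurations with a multiply occupied site have infinite cost and are excluded throughout.

**Master problem and pricing problem.** Given a rational density $\rho\ge0$ on $X$ of total mass $N$, the master problem is

$$F(\rho)=\min\Big\{\sum_m\alpha_mc(m)\ :\ \alpha\ge0,\ \sum_m\alpha_mm=\rho\Big\}.\tag{MP}$$

The constraint forces $\sum_m\alpha_m=1$. Given $y\in\mathbb Q^X$, the pricing problem is

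$$\text{maximize the gain }G_y(m)=y^Tm-c(m)\text{ over all columns }m.\tag{PP}$$

These are the problems of [FSV21], with columns and marginal multiplied by $N$ and the dual variable divided by $N$. We assume that they are feasible. Averaging $G_y$ over an optimal plan gives

$$F(\rho)\ge y^T\rho-\max_mG_y(m).\tag{2.1}$$

**Accuracy and complexity.** Accuracy always means additive error. We write $|I|$ for the binary length of an instance, including the accuracy. Implied constants may depend on $d$, $\eta$ and other fixed parameters. By the sparsification lemma [IPZ01], ETH is equivalent to the existence of $c_0>0$ such that 3-SAT with $n_0$ clauses cannot be decided in time $O(2^{c_0n_0})$.

## 3 Subexponential column generation

### 3.1 Separating shells and multipole moments

Let $k\ge1$, $K=\lceil k^{1/d}\rceil$ and $\beta=5^{-d}/2$. A *cut* divides $\mathbb Z^d$ into an inner region, a shell and an outer region, in one of two ways. Either the shell is a single site of $X$ and the inner region is empty, or

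$$\text{inner}=\{|x-x_*|_\infty\le r+jr/K\},\qquad\text{outer}=\{|x-x_*|_\infty>r+(j+1)r/K\},$$

with $x_*\in\{0,\dots,L-1\}^d$ and integers $1\le r\le L$, $0\le j<K$. The first lemma is a lattice version of the separator argument in [SW98, HP11].

**Lemma 3.1.** *Every configuration of $k$ particles in $X$ has a cut whose inner and outer regions each hold at most $(1-\beta)k$ particles, and whose shell contains at most $k^{1-1/d}$ occupied sites.*

*Proof.* Let $r\ge0$ be the least integer such that some cube $\{|x-x_*|_\infty\le r\}$ with $x_*\in\mathbb Z^d$ holds at least $\beta k$ particles. Then $r\le L$, and projecting $x_*$ onto $\{0,\dots,L-1\}^d$ loses no particle. If $r=0$, take the shell $\{x_*\}$.

Otherwise the lattice points of the concentric cube of radius $2r$ are covered by $5^d$ lattice cubes of radius $r-1$. Hence that cube holds fewer than $k/2$ particles, and all $K$ cuts with these $x_*$ and $r$ have the first property. Their shells are disjoint, so one of them holds at most $k/K$ particles. ∎

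**Lemma 3.2.** *For any cut, the inner sites of $X$ can be divided in polynomial time into $O(k^{1-1/d})$ cells with the following property. For each cell, each outer site $z$ and each $p\ge1$, the function $x\mapsto w(x-z)$ differs on the cell by at most $2^{1-p}$ from a polynomial of degree less than $p$.*

*Proof.* An inner site $x$ has distance at least

$$t(x)=r+(j+1)r/K-|x-x_*|_\infty\in[r/K,2r]$$

from the outer region. For $0\le i\le\log_2(2K)$, divide the sites with $2^ir/K\le t(x)<2^{i+1}r/K$ by a grid of mesh $2^ir/(2dK)$. This gives $O((K/2^i)^{d-1})$ cells, and $O(K^{d-1})$ in total since $d\ge2$. The diameter of each cell is at most half its distance from the outer region.

Fix a site $x_0$ of a cell and let $\zeta=(z-x_0,\eta)\in\mathbb R^{d+1}$, so that $|\zeta|\ge1$. The generating function of the Legendre polynomials gives

$$w(x-z)=\sum_{i\ge0}\frac{|x-x_0|^i}{|\zeta|^{i+1}}P_i(\cos\vartheta),$$

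where $\vartheta$ is the angle between $(x-x_0,0)$ and $\zeta$. The $i$-th term is a polynomial in $x$ of degree at most $i$, bounded on the cell by $2^{-i}$. ∎

### 3.2 The algorithm

**Theorem 3.3.** *Let $0<\varepsilon\le1$ and $b=\log(2NL/\varepsilon)$. There are deterministic algorithms with running time*

$$\exp\big(O(N^{1-1/d}\,b^{d+3})\big)\,|I|^{O(1)}$$

*which find a column with gain within $\varepsilon$ of the optimum of (PP), and an exactly feasible plan for (MP) with at most $\ell$ columns and cost at most $F(\rho)+\varepsilon$.*

*Proof.* Let $p=\lceil\log_2(8N^4/\varepsilon)\rceil$ and $\tau=6N^22^{-p}$. Round all finite values of $w$ down to multiples of $2^{-p}$. This changes each cost by at most $N^22^{-p}/2$. We work with the rounded interaction, and write $u_A(x)=\sum_{a\in A}w(x-a)$ for the potential of a configuration $A$.

The *moments* of a configuration in the inner region of a cut are the sums of $x^\alpha$, $|\alpha|<p$, over its particles in each cell. Suppose $A$ and $A'$ have the same moments, $B$ lies in the outer region, and each has at most $N$ particles. Then Lemma 3.2 gives

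$$\Big|\sum_{z\in B}\big(u_A(z)-u_{A'}(z)\big)\Big|\le2N^2(2^{1-p}+2^{-p})=\tau.\tag{3.1}$$

**The recursion.** Let $Y\subseteq X$ and let $\varphi$ be an integer vector valued function on $Y$. Call $\sum_i\varphi(x_i)$ the *signature* of a configuration. We define a procedure $\mathrm{List}(Y,k,y,\varphi)$ which returns $k$-particle configurations in $Y$ with distinct signatures, such that:

$(*)$ For every $k$-particle configuration $M$ in $Y$, some returned configuration has the signature of $M$ and gain at least $G_y(M)-k^2\tau$.

For $k=0$, return the empty configuration. For $k\ge1$, run through all cuts, all integers $0\le k_1,k_2\le(1-\beta)k$ with $k_1+k_2\le k$, and all configurations $S$ of $k-k_1-k_2$ particles on at most $k^{1-1/d}$ shell sites of $Y$. For each choice:

1. Call $\mathrm{List}(Y\cap\text{inner},k_1,y-u_S,\varphi')$, where $\varphi'$ extends $\varphi$ so that the signature also records the moments.
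2. For each returned $A'$, call $\mathrm{List}(Y\cap\text{outer},k_2,y-u_S-u_{A'},\varphi)$.
3. For each returned $B'$, record $S+A'+B'$.

For each recorded signature, return one recorded configuration of largest gain.

**Correctness.** We prove $(*)$ by induction. Split $M=S+A+B$ into shell, inner and outer parts by Lemma 3.1. Then

$$G_y(S+A+B)=G_y(S)+G_{y-u_S}(A)+G_{y-u_S-u_A}(B).$$

Step 1 returns some $A'$ with the signature and moments of $A$. Replacing $A$ by $A'$ lowers the second term by at most $k_1^2\tau$, and the third by at most $\tau$, by (3.1). Step 2 then returns some $B'$ with the signature of $B$, at a further loss of at most $k_2^2\tau$. Since $k_1,k_2\le k-1$ and $k_1+k_2\le k$, we have $k_1^2+k_2^2+1\le k^2$. This proves $(*)$.

Hence $\mathrm{List}(X,N,y,0)$ solves the rounded pricing problem to within $N^2\tau$, and the original one to within $\varepsilon$.

**Running time.** Particle numbers decrease geometrically along any chain of calls. So the depth is $O(b)$, and a signature has $O(N^{1-1/d}p^d)$ components. Each component is an integer between $0$ and $NL^p$. Every list therefore has length at most

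$$Z=\exp\big(O(N^{1-1/d}b^{d+2})\big).$$

One call runs through at most $(2NL)^{O(1)}(N\ell+1)^{N^{1-1/d}}\le Z^{O(1)}$ choices. In total there are $Z^{O(b)}$ arithmetic operations, on numbers of length polynomial in $N$ and $|I|$.

**The master problem.** The passage from pricing to the master problem is standard; see [GLS88], and [AB23] for MMOT. We use the ellipsoid method in the following form [GLS88, Sections 6.4–6.5]. Suppose a routine either accepts a query point or returns a violated linear inequality of bounded encoding length. After polynomially many queries, the method either reaches an accepted point or establishes that the returned inequalities have no common solution.

For a threshold $T$, apply this to the system $y^T\rho\ge T$, $y^Tm\le c(m)$ for all $m$. The routine tests the first inequality and the inequality of the column found by List, and accepts if both hold. If it accepts, (2.1) gives $F(\rho)\ge T-N^2\tau$. Otherwise, the dual of the master problem restricted to the generated columns has value less than $T$. That dual is feasible, since $y=0$ satisfies its constraints. So the restricted master problem is feasible, with value less than $T$.

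Bisect on $T$ down to width $2^{-p}$, and take a basic optimal solution of the restricted problem at the upper endpoint. It has at most $\ell$ columns. Its true cost exceeds the true optimum by at most $N^2\tau+2^{-p}+N^22^{-p}\le\varepsilon$. ∎

## 4 Hardness in the thermodynamic limit

The *frustration* $\operatorname{fr}(\mathcal G)$ of a graph is the least possible number of edges with equal spins at both ends, over all assignments of spins $\pm1$ to the vertices. We need two elementary lemmas. The first is a routing argument in the spirit of [MS14, BBK+20].

**Lemma 4.1.** *Let $\mathcal G$ have $n$ vertices and degree at most a constant $\Delta\ge2$. In polynomial time one can construct a graph $H$ with $O(n)$ vertices, degree at most $\Delta$ and $\operatorname{fr}(H)=\operatorname{fr}(\mathcal G)$. Its vertices are distinct points of $\{1,\dots,k\}^{d-1}$ with $k=O(n^{1/(d-1)})$, and adjacent vertices differ in exactly one coordinate.*

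*Proof.* Place the vertices at distinct points of $\{1,\dots,k_0\}^{d-1}$, where $k_0=\lceil n^{1/(d-1)}\rceil$. Call an edge oblique if its ends differ in more than one coordinate. We perform rounds $i=1,\dots,d-2$. Before round $i$, the coordinates $i,\dots,d-1$ of all vertices are at most $k_0$, and the ends of each oblique edge agree in the coordinates $1,\dots,i-1$.

In round $i$, replace each oblique edge $uv$ present at its start by a path $u,u',v',v$. Here $u'$ and $v'$ arise from $u$ and $v$ by changing the $i$-th coordinate to a common value in $\{k_0+1,\dots,k_0+2\Delta k_0\}$. Each line in direction $e_i$ receives at most $\Delta k_0$ new vertices during the round, so the value can be chosen with both points vacant.

This maintains the invariant, and after the last round no edge is oblique. A round at most triples the number of edges. Replacing an edge by a path of length three preserves the frustration. ∎

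**Lemma 4.2.** *(a) If $\phi_1,\dots,\phi_r\ge0$ is unimodal and $\sigma\in\mathbb R^r$, then*

$$\Big|\sum_i\sigma_i\phi_i\Big|\le2\max_i\phi_i\,\Big(|\sigma_r|+\sum_{i<r}|\sigma_i+\sigma_{i+1}|\Big).$$

*(b) Let $(v_j)_{j\ge0}$ decay exponentially, with $\kappa_j=v_{j-1}-2v_j+v_{j+1}\ge0$ for all $j\ge1$. For odd integers $\sigma_1,\dots,\sigma_r$, the form $\sum_{i,j}\sigma_i\sigma_jv_{|i-j|}$ exceeds its value at $\sigma_i=(-1)^i$ by at least*

$$\kappa_1\sum_i(\sigma_i^2-1)+\kappa_2\sum_{i<r}(\sigma_i+\sigma_{i+1})^2.$$

*Proof.* (a) The partial sums of $(-1)^i\phi_i$ are bounded by $2\max\phi_i$, as one sees by splitting $\phi$ into two monotone pieces. Now sum by parts.

(b) We have $v_j=\sum_{t\ge1}\kappa_t(t-j)_+$. Extending $\sigma$ by zero, the form therefore equals

$$\sum_{t\ge1}\kappa_t\sum_{|\mathcal I|=t}\Big(\sum_{i\in\mathcal I}\sigma_i\Big)^2,$$

where $\mathcal I$ runs over intervals of integers. A square is at least $1$ if $|\mathcal I\cap\{1,\dots,r\}|$ is odd, and at least $0$ otherwise. The alternating sequence attains all these bounds. Keeping the excess for $t=1,2$ gives the claim. ∎

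We can now state the counterpart of Theorem 3.3.

**Theorem 4.3.** *Fix a rational $\theta\in(0,1)$. There is a constant $q$ with the following property. On full grids $X=\{0,\dots,L-1\}^d$ with $N=\theta\ell$, computing the optimal value of (PP), or of (MP), to within $N^{1-1/d}/\log^qN$ is NP-hard. Under ETH it cannot be done in time*

$$\exp\big(N^{1-1/d}/\log^qN\big).$$

*This holds even if $\rho$ takes only the values $0,\frac12,1$ and the entries of $y$ have $O(\log\ell)$ bits.*

We reduce from the following form of Max-Cut.

> *Gap problem: Given a graph $\mathcal G$ with $n$ vertices and degree at most $\Delta$, and an integer $f$, distinguish $\operatorname{fr}(\mathcal G)\le f$ from $\operatorname{fr}(\mathcal G)\ge f+\nu n$.*

There are constants $\Delta,\nu,q_0>0$ such that 3-SAT with $n_0$ clauses reduces in polynomial time to this problem with $n=O(n_0\log^{q_0}n_0)$. This is the quasi-linear PCP theorem [Di07, BS08], followed by the linear-size reductions to bounded-degree Max-Cut [PY91].

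*Proof of Theorem 4.3.* Let $n$ be large, and take $H$ and $k$ from Lemma 4.1. Put

$$g=2\lceil\log n\rceil,\quad h=g^8,\quad\Lambda=g^9,\quad R=g^{10},\quad D=16\Delta h+1,\quad Q=2^d,\quad P=QR.$$

A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-t})$ for every $t$, uniformly in all choices.

**Step 1: Wires.** Each coordinate line carries at most $\Delta k$ edges of $H$. So we can give every edge $e$ a level $z(e)\in\{1,\dots,k'\}$, $k'=d\Delta k$, such that edges of equal level are parallel and lie on different lines. We regard $e_d$ as vertical and introduce two kinds of subsets of $\mathbb Z^d$.

- A vertex $p$ gives the *vertical wire* $\{(Pp,\,ih):0\le i<(k'+2)P/h\}$.
- An edge $e=\{p,p+re_\alpha\}$, $r>0$, gives the *horizontal wire* $\{(Pp+ie_\alpha,\,Pz(e)+h/4):i=D,D+2,\dots,Pr-D\}$. Its *span* is the segment obtained by letting $i$ range over $[0,Pr]$.

Let $T$ be the translation by $R(1,\dots,1)$. We use the $Q$ copies of this system obtained by applying $T^j$, $0\le j<Q$.

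Every wire has an even number of sites. Two wires of the same kind are at least $R$ apart, and so are the two ends of a wire. A horizontal and a vertical wire are at least $R$ apart unless the line of the vertical wire hits the span of the horizontal one. In that case we say that they *meet* at the point of intersection.

A meeting is a *contact* if it occurs at an end of the span, and a *crossing* otherwise. The contacts correspond exactly to the incidences of vertices and edges within each copy. Meetings occur at distinct points of $R\mathbb Z^d+\frac h4e_d$, so the balls of radius $R/3$ around them are disjoint. The vertical wire always traverses this ball. At a crossing the horizontal wire does too, and its sites have offsets $\pm1,\pm3,\dots$ from the centre.

**Step 2: The instance.** All wires lie in a cube $[0,L_0]^d$ with $L_0\asymp n^{1/(d-1)}R$. Choose $L$ to be a sufficiently large constant multiple of $L_0$ such that $N=\theta L^d$ is an integer. Set $\rho=\frac12$ on the wires. Set $\rho=1$ on as many *background* sites outside $[0,2L_0]^d$ as are needed for total mass $N$, and $\rho=0$ elsewhere. Then

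$$N^{1-1/d}\asymp n\,g^{10(d-1)}.\tag{4.1}$$

Let $C$ be the matrix with off-diagonal entries $w(a-a')$ and diagonal entries $U$, where $U=1/\eta$ if $\eta>0$ and $U=\ell+4$ if $\eta=0$. In both cases $c(m)=\frac12m^TCm-\frac12UN$ for every column. With $\sigma=2(m-\rho)$ and $E_\rho=\frac12\rho^TC\rho-\frac12UN$, this becomes

$$c(m)=E_\rho+(C\rho)^T(m-\rho)+\tfrac18\sigma^TC\sigma.\tag{4.2}$$

Call $m$ *admissible* if it vanishes wherever $\rho$ does. Then $\sigma$ is supported on the wires and the background, its entries on the wires are odd integers, and $|\sigma_a|\le2N=n^{O(1)}$.

Split $C=V+V'$, where

$$V'_{aa'}=\frac2{\sqrt\pi}\int_0^{1/\Lambda}e^{-u^2(\eta^2+|a-a'|^2)}\,du\le\frac2\Lambda.$$

Off the diagonal, $V_{aa'}=v(|a-a'|)$, with the decreasing function

$$v(r)=\frac2{\sqrt\pi}\int_{1/\Lambda}^\infty e^{-u^2(\eta^2+r^2)}\,du\le\frac{e^{-r^2/\Lambda^2}}{r}.$$

In particular, $v$ is negligible at distances $r\ge R/3$. The matrix $V'$ is positive semidefinite, being a mixture of Gaussian kernels. So is $V$, for the same reason if $\eta>0$ and by diagonal dominance if $\eta=0$.

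**Step 3: A single wire.** The function $v$ is convex on $[1,\infty)$. Indeed, $v(r)=\psi(t)$ with $t=\sqrt{\eta^2+r^2}$ and $t\psi(t)=\operatorname{erfc}(t/\Lambda)$. Convexity of erfc on $[0,\infty)$ gives $\psi''\ge-2\psi'/t$, and hence $v''\ge-\psi'(t)(2r^2-\eta^2)/t^3\ge0$.

Apply Lemma 4.2(b) to the entries of $V$ along a wire $W$ of spacing $s\in\{2,h\}$. Convexity gives $\kappa_j\ge0$ for $j\ge2$. Moreover,

$$\kappa_1\ge U-\frac2\Lambda-1\ge1,\qquad\kappa_2\ge\frac{0.99-1+0.33}{s}-\frac4\Lambda\ge\frac1{4s}.$$

Let $S_W$ be the value of $\sigma_W^TV\sigma_W$ when the restriction $\sigma_W$ alternates between $1$ and $-1$. Writing $a\sim a'$ for unordered pairs of consecutive sites, we obtain

$$\sigma_W^TV\sigma_W\ge S_W+\sum_{a\in W}(\sigma_a^2-1)+\frac1{4s}\sum_{a\sim a'}(\sigma_a+\sigma_{a'})^2.\tag{4.3}$$

**Step 4: The coupling constant.** An alternating horizontal half-line ending at distance $D$ from a vertical line creates on it, at relative height $z$, the potential

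$$\Phi(z)=\frac2{\sqrt\pi}\int_{1/\Lambda}^\infty e^{-u^2(\eta^2+z^2)}A(u)\,du,\qquad A(u)=\sum_{i\ge0}(-1)^ie^{-u^2(D+2i)^2}.$$

Since $0\le A(u)\le e^{-u^2D^2}$, the function $\Phi$ decreases in $|z|$ and satisfies $0\le\Phi(z)\le v(\sqrt{D^2+z^2})\le1/D$. Define $J=\sum_{i\in\mathbb Z}(-1)^i\Phi(ih-h/4)$. We claim that, for a constant $c_1>0$,

$$c_1/h\le J\le2/D.\tag{4.4}$$

The upper bound follows from Lemma 4.2(a). For the lower bound, write

$$J=\frac2{\sqrt\pi}\int_{1/\Lambda}^\infty e^{-u^2\eta^2}A(u)B(u)\,du,\qquad B(u)=\sum_{i\in\mathbb Z}(-1)^ie^{-u^2h^2(i-1/4)^2}.$$

By the method of images, $B(u)$ is a positive multiple of the Dirichlet heat kernel of $(-\frac12,\frac12)$ between $0$ and $\frac14$. Hence $B>0$.

For $2/h\le u\le3/h$ we have $B(u)\ge e^{-9/16}-e^{-9/4}-e^{-25/4}>0.4$. For these $u$ the sequence $e^{-u^2(D+2i)^2}$ is convex and decreasing, so $A(u)\ge\frac12e^{-u^2D^2}$. Since $uD=O(1)$, integration over this interval proves (4.4).

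**Step 5: A single meeting.** Let $m$ be admissible, and let $\bar\sigma=\operatorname{sign}\sigma$ on the wires. For a meeting at $\mu$ of a horizontal wire $W'$ and a vertical wire $W$, put

$$I_\mu=\sum_{a'\in W',\,a\in W}\sigma_{a'}\sigma_a\,v(|a-a'|).$$

Put $I^0_\mu=0$ at a crossing. At a contact, with $a_\mu$ the nearby end of $W'$, put

$$I_\mu^0=\bar\sigma_{a_\mu}\sum_{a\in W}\bar\sigma_a\Phi(a_d-\mu_d).$$

Consider the ball of radius $R/3$ around $\mu$. Let $x_\mu$ be the sum of $\sigma_a^2-1$ over the sites of $W\cup W'$ in the ball, plus the sum of $(\sigma_a+\sigma_{a'})^2$ over consecutive sites of $W'$ in the ball. This is a nonnegative integer. We claim that

$$|I_\mu-I_\mu^0|\le O(x_\mu/g)+\mathrm{negl}.\tag{4.5}$$

The wires are perpendicular, so all sums may be restricted to the ball at negligible cost.

If $x_\mu=0$, then $\sigma=\bar\sigma$ in the ball and $W'$ alternates there. At a contact, (4.5) follows from the definition of $\Phi$. At a crossing, the sites of $W'$ at offsets $i$ and $-i$ have opposite signs, so the restricted sum vanishes.

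Now let $x_\mu\ge1$. For fixed $a\in W$, the values $v(|a-a'|)$ are unimodal along $W'$ and at most $4/h$. By Lemma 4.2(a) and the Cauchy–Schwarz inequality, the restricted sum over $a'$ is $O(\sqrt{Rx_\mu}/h)$. The ball contains $O(R/h)$ sites of $W$, each with $|\sigma_a|\le\sqrt{2x_\mu}$. Hence

$$I_\mu=O(R^{3/2}h^{-2}x_\mu)=O(x_\mu/g).$$

Also $I_\mu^0=O(R/h^2)=O(1/g)$. This proves (4.5).

**Step 6: A lower bound for all admissible columns.** A *defect* is a pair of consecutive sites of a wire with equal signs. Each defect has $(\sigma_a+\sigma_{a'})^2\ge4$. Let $n_{\rm hor}$ and $n_{\rm ver}$ count the defects on horizontal and vertical wires.

In $\sigma^TC\sigma$, drop the nonnegative contributions of $V'$ and of the background block of $V$. The remaining terms are negligible, apart from those of single wires and meetings. Insert (4.3) and (4.5). Since the balls are disjoint, the errors $O(x_\mu/g)$ are absorbed by half of the on-site and horizontal excess terms in (4.3). Thus

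$$\sigma^TC\sigma\ge\sum_WS_W+\frac{n_{\rm hor}}4+\frac{n_{\rm ver}}h+2\sum_\mu I_\mu^0-\mathrm{negl}.$$

Define the spin $s_W$ of a vertical wire as the sign at its lowest site. The site just below any contact has even index. So if $W$ has no defect, each of its contacts has $I^0_\mu=J\bar\sigma_{a_\mu}s_W+\mathrm{negl}$. If $W$ has $t\ge1$ defects, Lemma 4.2(a) and (4.4) give

$$|I^0_\mu-J\bar\sigma_{a_\mu}s_W|\le\frac{2(1+2t)}D+\frac2D\le\frac{8t}D.$$

A vertical wire has at most $\Delta$ contacts, and $16\Delta/D\le1/h$. These errors are therefore absorbed by $n_{\rm ver}/h$, and

$$\sigma^TC\sigma\ge\sum_WS_W+\frac{n_{\rm hor}}4+2J\sum_{\text{contacts}}\bar\sigma_{a_\mu}s_W-\mathrm{negl}.$$

Group the two middle terms by horizontal wires. A wire with a defect contributes at least $\frac14-4J\ge0$. A wire without defects has opposite signs at its ends. It contributes $0$ if the two spins it joins agree, and $\pm4J$ otherwise. With $S=\sum_WS_W-4QJ|E(H)|$, we conclude that

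$$\sigma^TC\sigma\ge S+4QJ\operatorname{fr}(\mathcal G)-\mathrm{negl}.\tag{4.6}$$

**Step 7: A matching column.** Take an optimal spin assignment of $H$. Let $\sigma^0$ alternate between $1$ and $-1$ on each wire of the first copy, and vanish elsewhere. Give the vertical wires the chosen spins. Choose the sign of each horizontal wire joining different spins so that it contributes $-4J$. Letting $T$ act on functions by translation, set

$$\sigma=\prod_{i=0}^{d-1}\big(1-T^{2^i}\big)\,\sigma^0.$$

On each copy this is a translate of $\pm\sigma^0$. Wires have an even number of sites, so both $\rho+\sigma/2$ and $\rho-\sigma/2$ are admissible columns. There are no defects and all $x_\mu$ vanish, whence

$$\sigma^TV\sigma=S+4QJ\operatorname{fr}(\mathcal G)+\mathrm{negl}.\tag{4.7}$$

To estimate $\sigma^TV'\sigma$, consider for finitely supported $\chi$ the form

$$\|\chi\|_u^2:=\sum_{a,a'}\chi_a\chi_{a'}e^{-u^2|a-a'|^2}=\Big(\frac{4u^2}\pi\Big)^{d/2}\int\Big|\sum_a\chi_ae^{-2u^2|x-a|^2}\Big|^2dx=\int|\hat\chi|^2\,\Gamma_u\,d\xi.$$

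Here $\hat\chi(\xi)=\sum_a\chi_ae^{ia\cdot\xi}$ and $\Gamma_u(\xi)=(4\pi u^2)^{-d/2}e^{-|\xi|^2/(4u^2)}$.

Let $0<u\le2/\Lambda$. For a wire $W$ of the first copy, with ends $a_1,a_2$,

$$\Big|\sum_{a\in W}\sigma^0_ae^{-2u^2|x-a|^2}\Big|\le\sum_{i=1,2}e^{-2u^2|x-a_i|^2}+\mathrm{negl}\cdot e^{-2u^2\operatorname{dist}(x,[a_1,a_2])^2}.$$

Indeed, if $x$ projects onto the line of $W$ outside $[a_1,a_2]$, the terms alternate and are monotone in size. Otherwise the sum equals the sum over the infinite line minus two such monotone tails. By Poisson summation, the infinite sum is at most the transversal Gaussian factor times

$$\frac{\sqrt\pi}t\sum_{j\text{ odd}}e^{-\pi^2j^2/(4t^2)},\qquad t=\sqrt2\,us\le3/g,$$

where $s$ is the spacing. This expression is negligible.

Now sum over the wires and use the first integral formula. The error terms stay negligible, because $u^d\int e^{-4u^2\operatorname{dist}(x,[a_1,a_2])^2}dx=O(1+uL)$. There are $O(n)$ ends, and they form two $R$-separated sets. Therefore

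$$\|\sigma^0\|_u^2\le2\sum_{\text{ends }a,a'}e^{-u^2|a-a'|^2}+\mathrm{negl}=O\big(n(1+(uR)^{-d})\big).$$

The product defining $\sigma$ gives $|\hat\sigma|\le O(\min(1,R|\xi|)^d)\,|\hat\sigma^0|$. Since $\Gamma_u=2^de^{-3|\xi|^2/(16u^2)}\Gamma_{2u}$, it follows for $u\le1/\Lambda$ that

$$\|\sigma\|_u^2\le O\big(\min(1,uR)^{2d}\big)\,\|\sigma^0\|_{2u}^2=O(n).$$

Integrating over $0<u\le1/\Lambda$ yields

$$\sigma^TV'\sigma=O(n/\Lambda).\tag{4.8}$$

**Step 8: Conclusion.** A feasible plan for $\rho$ uses only admissible columns, and the linear term in (4.2) averages to zero. The equal mixture of the two columns from Step 7 is feasible. Hence (4.6)–(4.8) give

$$F(\rho)=E_\rho+\tfrac18S+\tfrac12QJ\operatorname{fr}(\mathcal G)+O(n/\Lambda).\tag{4.9}$$

For pricing, let $y=C\rho$ on the support of $\rho$, and $y=C\rho-\ell^2U$ elsewhere. By (4.2), the gain is $\rho^TC\rho-E_\rho-\frac18\sigma^TC\sigma$, minus $\ell^2U$ for each particle outside the support. Since $C$ is positive semidefinite with entries at most $U$, the columns from Step 7 beat every inadmissible column. Thus

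$$\max_mG_y(m)=\rho^TC\rho-F(\rho)+O(n/\Lambda).\tag{4.10}$$

Rounding $y$ to multiples of $\ell^{-2}$ changes gains by less than $1$ and leaves entries of $O(\log\ell)$ bits.

The constants $E_\rho$, $\rho^TC\rho$, $S$ and $J$ can be computed to any inverse polynomial accuracy in polynomial time. By (4.4), the two cases of the gap problem give values in (4.9) and (4.10) that differ by $\Omega(n/h)$, whereas $n/\Lambda=o(n/h)$. Choose $q>10(d-1)+8+q_0$. By (4.1), the quantity $N^{1-1/d}/\log^qN$ is then both $o(n/h)$ and $o(n_0)$. The first fact gives NP-hardness at the stated accuracy, and the second gives the time bound. ∎

**Remark 4.4.** If $X$ need not be a full grid, one can keep only the wires. The same proof then gives the lower bound for (MP) with the homogeneous marginal and $N=\ell/2$.

## 5 Hardness of high-precision pricing in the plane

The exponent in Theorem 3.3 contains a power of the number $b$ of digits. We now show that this dependence cannot be traded for a polynomial factor. Enumeration solves (PP) in time $\ell^N|I|^{O(1)}$, and in time $4^\ell|I|^{O(1)}$ when $N\le\ell$. Both bounds are optimal up to a constant in the exponent.

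**Theorem 5.1.** *Let $d=2$ and $y=0$, with the sites and the accuracy $\varepsilon$ given in binary. Under ETH there is $c_2>0$ such that the value of (PP) cannot be computed to within $\varepsilon$*

1. *in time $2^{c_2\ell}|I|^{O(1)}$, even if $N=2\ell/3$;*
2. *in time $O(|I|^{c_2N})$, for any sufficiently large fixed even $N$.*

We reduce from the following problem.

> *Partition: Given $n$ positive integers of $O(n)$ bits each, is there a choice of signs for which their sum is zero?*

The textbook reduction from 3-SAT to Subset Sum [CLRS09] produces linearly many integers of linearly many bits, and passing to Partition adds two more. So under ETH there is $c_3>0$ such that Partition cannot be solved in time $O(2^{c_3n})$. Grouping the integers, as we do below, is the usual route to hardness of $k$-SUM; compare [PW10]. Cancelling one-body terms by small displacements of the sites is an idea from [Em26b].

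*Proof.* Divide the integers into $k$ groups of size at most $\lceil n/k\rceil$. Let $T_i$ be the set of signed sums of group $i$, and let $B$ be the sum of all the integers. We must decide whether $\sum_it_i=0$ for some $t_i\in T_i$.

We first work in $\mathbb R^2$ with $w_0(x)=1/|x|$. For a large integer constant $M_0$, put

$$M=M_0k^3B^3,\qquad\gamma=M^{-3k-1},\qquad\delta=\gamma^6,\qquad\kappa=4\cdot3^{-5/2}\gamma,$$

$$p_i=\big(M^i,\ \sqrt2\,(M^i+\gamma M^{4i})\big),\qquad i=1,\dots,k.$$

These points are chosen so that all horizontal dipole couplings between them nearly coincide. For $i<j$ we have $p_j-p_i=(a,\sqrt2\,a(1+\zeta))$, where $a=M^j-M^i$ and $\zeta=\gamma a^3(1+O(1/M))=O(1/M)$. Since $-\partial_1^2w_0(x)=(x_2^2-2x_1^2)/|x|^5$,

$$-\partial_1^2w_0(p_j-p_i)=\kappa\,(1+O(1/M)).\tag{5.1}$$

Let $E(\xi_1,\dots,\xi_k)$ be the $w_0$-energy of $2k$ particles located at the points $p_i+\xi_i$ and at the *anchors* $p_i-\gamma e_2$. At $\xi=0$, its gradient and Hessian with respect to $\xi_i$ are

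$$f_i=-\gamma^{-2}e_2+O(k),\qquad H_i=O(\gamma^{-3}).$$

The mixed Hessians are $-D^2w_0(p_j-p_i)=O(1)$. For $|\xi_i|\le\gamma/2$ there are $O(k^2)$ nonzero third derivatives, each of size $O(\gamma^{-4})$.

Choose $u_i=e_1+O(k\gamma^2)e_2$ orthogonal to $f_i$, and define

$$\beta_i=\frac{\kappa-u_i^TH_iu_i}{2f_i\cdot e_2}=O(\gamma^{-1}),\qquad\xi_i(t)=\delta t\,u_i+\delta^2t^2\beta_i\,e_2.$$

The sites are the anchors and the points $p_i+\xi_i(t)$, $t\in T_i$, and we take $N=2k$. Since $|\xi_i(t)|=O(\delta B)$, Taylor's formula and (5.1) give

$$\begin{aligned}E\big(\xi_1(t_1),\dots,\xi_k(t_k)\big)-E(0)&=\frac{\kappa\delta^2}2\sum_it_i^2-\delta^2\sum_{i<j}t_it_j\,u_i^TD^2w_0(p_j-p_i)u_j+O(k^2B^3\delta^3\gamma^{-4})\\&=\frac{\kappa\delta^2}2\Big[\Big(\sum_it_i\Big)^2+O(k^3B^3/M)\Big].\end{aligned}$$

For large $M_0$, the error in the bracket is less than $\frac1{10}$.

The sites form $2k$ clusters, namely the $k$ anchors and the $k$ sets $p_i+\xi_i(T_i)$. Any configuration not of the above form has two particles in one cluster. Its energy is then $\Omega(1/(\delta B))$, far above $E(0)+1=O(k/\gamma)$. So the minimum energy is at most $E(0)+0.05\,\kappa\delta^2$ for a solvable Partition instance, and at least $E(0)+0.45\,\kappa\delta^2$ otherwise.

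To pass to the lattice, multiply all sites by $\delta^{-5}$ and move each to a lattice point within distance $1$. Distinct sites were at least $\delta$ apart. Therefore $\delta^{-5}c(m)$ differs from the original energy by $O(k^2\delta^3)$ if no site is multiply occupied, and is at least $4\delta^{-5}$ otherwise. Accuracy $\varepsilon=\gamma\delta^7/100$ thus decides Partition. The coordinates and $\varepsilon$ have $n^{O(1)}$ bits. Each site, and $E(0)$ to the required precision, can be computed in time $n^{O(1)}$.

For $k=n$ we have $\ell=3n$, $N=2n$ and $|I|=n^{O(1)}$. For fixed $k$, the instance has size and construction time $2^{n/k}n^{O(1)}$. Both assertions follow with $c_2=c_3/4$, taking $k>1/c_3$ in the second. ∎

**Remark 5.2.** The proof also applies to the interaction $|x|^{-2}$ considered in [Em26b, EA26]. Take $p_i=(M^i,\sqrt3(M^i+\gamma M^{5i}))$, $\gamma=M^{-4k-1}$, $\kappa=3\gamma/16$ and $\delta=\gamma^7$, and rescale by $\delta^{-6}$. Hence, under ETH, exact planar subset selection is not fixed-parameter tractable for either interaction.

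## 6 Discussion and conclusions

At polynomial accuracy, the worst-case complexity of Coulomb pricing and Coulomb MMOT is exponential in the surface area of the system rather than in its volume. In three dimensions it is $\exp(N^{2/3+o(1)})$ under ETH. Unless P = NP, the polynomial scaling observed in the one-dimensional tests of [FSV21] cannot hold for all marginals in higher dimensions, whatever algorithm is used.

Our algorithm is of theoretical interest, and the logarithmic factors in the two bounds do not match. The hard marginals vary on the scale of the grid, so the lower bound does not rule out faster methods for slowly varying densities.
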